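\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Bandwidth Loss of Graph-Based Separation with One Distortion Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated finite-alphabet sources are sent over a discrete memoryless multiple-access channel (MAC) without input costs. One source is recovered losslessly and the other within a distortion. In the graph-based framework, the sources are mapped to correlated messages, and the receiver decodes both messages before it reconstructs the sources. We determine the worst-case bandwidth loss of this framework against joint source-channel coding: it is exactly the size $q$ of the channel input alphabet of the lossless terminal. Independent messages never lose more than the factor $q$, and on suitable examples every choice of graph and codes loses a factor arbitrarily close to $q$. Next, we allow arbitrary graphs and fix a distortion level above the minimum. The framework is then optimal over every MAC if and only if the conditional rate-distortion function is attained under the Markov conditions of the functional duality with the semi-deterministic broadcast channel. Finally, with two distortion criteria the loss is unbounded, even over MACs with binary inputs.
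\end{abstract}

\section{Introduction}

Suppose that two terminals observe correlated sources and report to one receiver over a multiple-access channel (MAC). They may use a joint source-channel code. They may also compress the sources into messages and pass these to a channel code designed for independent messages. The second approach is modular, but in general it needs more channel uses \cite{ces}.

The graph-based framework of Pradhan, Choi and Ramchandran \cite{pcr} was proposed to reduce this loss while keeping the two modules. The message pair is now an edge of a bipartite graph, and the channel code can exploit the resulting correlation. The source coding module comes in three versions:
\begin{itemize}
\item both sources are lossless;
\item one is lossless and one is lossy, as in the Berger--Yeung problem \cite{by};
\item both are lossy.
\end{itemize}
Choi \cite{choi} gave the rate-distortion region for the second version, and concluded that graphs can serve as the discrete interface in all three. He also showed that, under three Markov conditions, the second version is a functional dual of coding for the semi-deterministic broadcast channel. That work does not determine how close the complete system comes to joint coding.

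In this paper, we measure this gap by the ratio of the numbers of channel uses required per source sample. All alphabets are finite and there are no input costs. We allow any graph, and we let the graph and both modules depend on both the sources and the channel. Our lower bounds therefore apply to every improvement of either module.

The main result is that, with one distortion criterion, the worst-case loss equals the size $q$ of the input alphabet of the lossless terminal (Theorem~\ref{thm:q}). The upper bound is achieved with independent messages, so correlated messages gain nothing in the worst case. We then characterize the sources for which the framework is optimal over every MAC, at any distortion level above the minimum (Theorem~\ref{thm:dual}). The criterion consists of the Markov conditions of \cite{choi}, imposed on a test channel that attains the conditional rate-distortion function. It is also sufficient at the minimum distortion, which covers two lossless sources. Lastly, with two distortion criteria the loss is unbounded over binary-input MACs (Theorem~\ref{thm:two}). For $q\geq 2$, the worst-case losses of the three versions are thus $1$, $q$ and $\infty$.

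The closest earlier work is by G\"und\"uz and Erkip \cite{ge}. They proved that separation is optimal with one distortion criterion when both terminals know the lossless source. Separation is also optimal over orthogonal MACs \cite{xl}. G\"uler \emph{et al.} \cite{ggy} proved separation theorems for sources that are independent given side information, and one of these assumes that there is no Wyner--Ziv rate loss. In the other direction, Lapidoth and Tinguely \cite{lt} compared a particular scheme that decodes correlated quantization indices with uncoded transmission. Large gaps between separate and joint coding are known for sensor networks as the number of terminals grows \cite{eg}. Ma and Ishwar \cite{mi} showed that feedback from the decoder can reduce the Wyner--Ziv rate by an arbitrary factor. We know of no earlier determination of the worst-case loss with one distortion criterion, for either independent or correlated messages.

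Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:summary} defines the problem and states Theorem~\ref{thm:q}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:dual} treats the connection with functional duality, Section~\ref{sec:two} treats two distortion criteria, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Information is measured in nats, and $\KL$ denotes relative entropy. A \emph{source} consists of an i.i.d.\ pair $(X_1,X_2)\sim p(x_1,x_2)$, a distortion measure $d:\mc{X}_2\times\hat{\mc{X}}_2\ra[0,\infty)$, and a level $D\geq D_{\min}=\E\min_{\hat x_2}d(X_2,\hat x_2)$.

\begin{dfn}
A pair $(V,\hat X_2)$ is \emph{admissible} if $X_1\ra X_2\ra V$, $\hat X_2$ is a function of $(X_1,V)$, and $\E d(X_2,\hat X_2)\leq D$. Let $\mc{P}$ be the set of $(a,b)$ such that
\[
a\geq H(X_1|V),\qquad b\geq I(V;X_2|X_1)
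\]
for some admissible pair.
\end{dfn}

Thus $\mc{P}$ is the projection of the region of \cite[Theorem 1]{choi} onto the degree exponents $(R_1',R_2')$ of the graph. The following single-letterization is the one in \cite{by,choi}. We include its proof in the Appendix.

\begin{lem}\label{lem:single}
The set $\mc{P}$ is closed. Moreover, for a sequence of block lengths $n$, let $X_1^n\ra X_2^n\ra T$ and let $\hat X_2^n$ be a function of $(X_1^n,T)$. Suppose that the upper limits of $\frac1nH(X_1^n|T)$, of $\frac1nI(T;X_2^n|X_1^n)$ and of the expected distortion per sample are at most $a$, $b$ and $D$. Then $(a,b)\in\mc{P}$.
\end{lem}

A MAC has inputs $u_i\in\mc{U}_i$ and output law $\Gamma_{u_1u_2}$ on $\mc{Y}$. We write
\[
C_1=\max I(U_1;Y|U_2),\qquad C_2=\max I(U_2;Y|U_1),\qquad C_{12}=\max I(U_1,U_2;Y),
\]
where each maximum is over all $p(u_1,u_2)$. The value $C_i$ is attained with the other input held fixed. We use the Slepian--Wolf theorem and the following four coding theorems.
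\begin{itemize}
\item \emph{Berger--Yeung coding} \cite{by}. The rate region for lossless $X_1$ and distortion $D$ on $X_2$ is the set $\mc{R}$ of $(R_1,R_2)$ such that $R_1\geq a$, $R_2\geq b$ and $R_1+R_2\geq H(X_1)+b$ for some $(a,b)\in\mc{P}$.
\item \emph{MAC coding} \cite{ek}. The capacity region $\mc{C}$ is closed. It consists of the nonnegative pairs with $R_1\leq I(U_1;Y|U_2,J)$, $R_2\leq I(U_2;Y|U_1,J)$ and $R_1+R_2\leq I(U_1,U_2;Y|J)$, where the inputs are independent given a time-sharing variable $J$.
\item \emph{Conditional rate-distortion coding} \cite{gray}. If the encoder and the decoder both know $X_1$, the least rate for $X_2$ is
\[
R_c(D)=\min\{I(X_2;\hat X_2|X_1):\E d(X_2,\hat X_2)\leq D\},
\]
where the minimum is over $p(\hat x_2|x_1,x_2)$. This function is convex and continuous on $[D_{\min},\infty)$.
\item \emph{Cover--El Gamal--Salehi coding} \cite{ces}. An i.i.d.\ pair $(S_1,S_2)$ can be sent with one channel use per sample and vanishing block error if, for some $p(u_1|s_1)p(u_2|s_2)$,
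\begin{equation}\label{eq:ces}
\begin{gathered}
H(S_1|S_2)<I(U_1;Y|U_2,S_2),\qquad H(S_2|S_1)<I(U_2;Y|U_1,S_1),\\
H(S_1,S_2)<I(U_1,U_2;Y).
\end{gathered}
\end{equation}
\end{itemize}

We also use the Donsker--Varadhan inequality: for laws $P,Q$ and a function $\Phi\geq0$,
\begin{equation}\label{eq:dv}
\E_P\ln\Phi\leq \KL(P\|Q)+\ln\E_Q\Phi .
\end{equation}
By Pinsker's inequality, two laws on $\{\pm1\}$ with means $\theta$ and $\mu$ have relative entropy at least $(\theta-\mu)^2/2$. The binary symmetric channel with crossover probability $(1-\beta)/2$ has capacity $\phi(\beta)=\beta^2/2+O(\beta^4)$, and $\phi(\beta)\leq\beta^2$.

\section{Problem Formulation and Summary of Result}\label{sec:summary}

We compare three ways of sending a source over a MAC.

\begin{dfn}\label{dfn:joint}
An $(n,m)$ \emph{joint code} consists of encoders $U_i^m=e_i(X_i^n)$, $i=1,2$, and a decoder that maps $Y^m$ to $(\hat X_1^n,\hat X_2^n)$. Let $\tau_1$ be the expected fraction of errors in $\hat X_1^n$, and let $\tau_2$ be the expected distortion per sample of $\hat X_2^n$. The bandwidth $\kappa$ is \emph{achievable} if some sequence of codes with $n\ra\infty$ satisfies
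\[
\limsup m/n\leq\kappa,\qquad \tau_1\ra0,\qquad \limsup\tau_2\leq D .
\]
The infimum of the achievable bandwidths is $\kappa_J\in[0,\infty]$.
\end{dfn}

\begin{dfn}\label{dfn:graph}
A sequence of joint codes is \emph{graph-based} if each code has an associated bipartite graph $G$ such that:
\begin{itemize}
\item terminal $i$ maps $X_i^n$ to a vertex $W_i$ on side $i$ of $G$, and $U_i^m$ is a function of $W_i$;
\item the receiver maps $Y^m$ to an edge $(\hat W_1,\hat W_2)$, and the reconstructions are functions of this edge;
\item $\Pr\{(\hat W_1,\hat W_2)\neq(W_1,W_2)\}\ra0$.
\end{itemize}
The infimum of the bandwidths achievable by such sequences is $\kappa_G$.
\end{dfn}

\begin{dfn}
The bandwidth of \emph{separation with independent messages} is $\kappa_S=\inf\{\kappa:\mc{R}\cap\kappa\mc{C}\neq\emptyset\}$.
\end{dfn}

Concatenating a Berger--Yeung code with a MAC code gives a graph-based code with a complete graph. As usual, suitable fixed shifts of the messages keep the channel error below its average over uniform messages, and a terminal with $C_i=0$ has rate zero and sends nothing. Hence $\kappa_J\leq\kappa_G\leq\kappa_S$. Our main result determines how far apart $\kappa_J$ and the other two can be.

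\begin{thm}\label{thm:q}
(1) For every source and every MAC with $|\mc{U}_1|=q$,
\[
\kappa_G\leq\kappa_S\leq q\,\kappa_J .
\]

(2) For every $q\geq2$ and $\delta>0$, there are a MAC with $|\mc{U}_1|=q$ and $|\mc{U}_2|=2$, and a source of full support with $|\mc{X}_1|=q$ and $|\mc{X}_2|=2$, such that
\[
\kappa_J\leq1\qquad\mbox{and}\qquad\kappa_G\geq q-\delta .
\]
\end{thm}

\begin{rem}
The factor in part (1) does not depend on the source, on $\mc{U}_2$ or on $\mc{Y}$. In particular, the single-letter quantity $\kappa_S$ determines $\kappa_J$ within a factor of two whenever the lossless terminal has a binary input.
\end{rem}

\begin{rem}
Definition~\ref{dfn:graph} puts no condition on the size or the degrees of $G$, and it measures the error under the actual law of the messages. Its only real demands are that the encoders and the reconstruction act through the messages, and that both messages are decoded. Theorem~\ref{thm:q} is unchanged if $G$ must be nearly semi-regular as in \cite{pcr,choi}, because part (1) uses complete graphs. The source in part (2) has no common part, as assumed in \cite{choi}. Hybrid coding \cite{mlk} includes uncoded transmission and is not graph-based in general.
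\end{rem}

\section{Proof of Theorem \ref{thm:q}}\label{sec:proof}

We first convert an arbitrary joint code into a separate one. We then construct the example.

\subsection{Achievability of the Factor $q$}

Terminal 2 does not know the input of terminal 1, but it can simulate the channel once for each of the $q$ possible letters. We use the table of simulated outputs as its description. Three bounds will match the three Berger--Yeung constraints for this table to the three MAC constraints for a uniform first input.

Let $\kappa_J<\kappa<\infty$. Take a sequence of joint codes as in Definition~\ref{dfn:joint}, padded so that $m/n\ra\kappa$. By Fano's inequality, $H(X_1^n|Y^m)=o(n)$.

\noindent\textbf{Table Generation:}
Given the sources, draw independent entries
\[
T_{tu}\sim\Gamma_{u,U_{2t}},\qquad 1\leq t\leq m,\quad u\in\mc{U}_1,
\]
and let $T$ be the whole table. Then $X_1^n\ra X_2^n\ra T$. For $x\in\mc{X}_1^n$, let
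\[
T[x]=(T_{t,e_{1t}(x)})_{t=1}^m
\]
be the entries selected by the codeword $e_1(x)$. The sequence $T[X_1^n]$ has the same joint law with the sources as the channel output, so we set $Y^m=T[X_1^n]$. The reconstruction $\hat X_2^n$ is then a function of $(X_1^n,T)$.

\noindent\textbf{Choice of Channel Inputs:}
Let $\tilde U_{1t}$ be uniform on $\mc{U}_1$. Let $\tilde U_{2t}$ be independent of it and distributed as $U_{2t}$, and let $\tilde Y_t$ be the output. Denote the averages over $t$ of
\[
I(\tilde U_{1t};\tilde Y_t|\tilde U_{2t}),\qquad I(\tilde U_{2t};\tilde Y_t|\tilde U_{1t}),\qquad I(\tilde U_{1t},\tilde U_{2t};\tilde Y_t)
\]
by $I_1$, $I_2$ and $I_{12}$. Since the inputs are independent, $I_{12}\leq I_1+I_2$.

Define three laws $Q_1,Q_2,Q_{12}$ on tables, each with independent entries. The entry $(t,u)$ has the law of $\tilde Y_t$ given $\tilde U_{2t}=U_{2t}$ under $Q_1$, the law of $\tilde Y_t$ given $\tilde U_{1t}=u$ under $Q_2$, and the law of $\tilde Y_t$ under $Q_{12}$. Only $Q_1$ depends on $U_2^m$. A sum over $u$ is $q$ times an average over $\tilde U_{1t}$, so
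\begin{equation}\label{eq:three}
\E\,\KL(P_{T|U_2^m}\|Q_\alpha)=qmI_\alpha,\qquad\alpha\in\{1,2,12\}.
\end{equation}

\noindent\textbf{Rate of Terminal 1:}
Let $\pi(x|y^m)$ be the posterior of $X_1^n$ given $Y^m=y^m$. For $y^m$ of probability zero, let it be any probability distribution. Put
\[
\Phi(T)=\sum_{x\in\mc{X}_1^n}\pi(x|T[x]),
\]
which is positive almost surely. Under $Q_1$, the law of the entry $(t,u)$ does not depend on $u$. Hence all the sequences $T[x]$ have one common law $\nu$, and
\[
\E_{Q_1}\Phi=\sum_{y^m}\nu(y^m)\sum_x\pi(x|y^m)=1 .
\]
It follows that
\begin{align}
H(X_1^n|T)&\overset{(a)}{\leq}-\E\ln\frac{\pi(X_1^n|T[X_1^n])}{\Phi(T)}
=H(X_1^n|Y^m)+\E\ln\Phi(T)\notag\\
&\overset{(b)}{\leq}qmI_1+o(n),\label{eq:r1}
\end{align}
where (a) holds because $x\mapsto\pi(x|T[x])/\Phi(T)$ is a probability distribution determined by $T$, and (b) follows from (\ref{eq:dv}), applied for each value of $U_2^m$, and from (\ref{eq:three}).

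\noindent\textbf{Rate of Terminal 2 and Sum Rate:}
For $\alpha\in\{2,12\}$ the law $Q_\alpha$ is fixed, so (\ref{eq:three}) can be written as
\begin{equation}\label{eq:split}
qmI_\alpha=I(T;X_2^n|X_1^n)+\E\,\KL(P_{T|X_1^n}\|Q_\alpha).
\end{equation}
Taking $\alpha=2$ gives
\begin{equation}\label{eq:r2}
I(T;X_2^n|X_1^n)\leq qmI_2 .
\end{equation}
Under $Q_{12}$, every $T[x]$ has the law $\prod_tP_{\tilde Y_t}$. Given $X_1^n=x$, apply data processing to the map $T\mapsto T[x]$. This yields
\[
\E\,\KL(P_{T|X_1^n}\|Q_{12})\geq\E\,\KL\Big(P_{Y^m|X_1^n}\Big\|\prod_tP_{\tilde Y_t}\Big)\geq I(X_1^n;Y^m)=nH(X_1)-o(n).
\]
So (\ref{eq:split}) with $\alpha=12$ gives
\begin{equation}\label{eq:r12}
nH(X_1)+I(T;X_2^n|X_1^n)\leq qmI_{12}+o(n).
\end{equation}

\noindent\textbf{Intersection of the Regions:}
Pass to a subsequence along which $\frac1nH(X_1^n|T)\ra a$, $\frac1nI(T;X_2^n|X_1^n)\ra b$, and $I_1,I_2,I_{12}$ converge. We keep the same names for the last three limits. By Lemma~\ref{lem:single}, $(a,b)\in\mc{P}$. By (\ref{eq:r1}), (\ref{eq:r2}) and (\ref{eq:r12}),
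\[
a\leq q\kappa I_1,\qquad b\leq q\kappa I_2,\qquad
a+b\leq H(X_1)+b\leq q\kappa I_{12}\leq q\kappa(I_1+I_2).
\]
The segment from $(a,b)$ to $(q\kappa I_1,q\kappa I_2)$ therefore contains a point with $R_1+R_2=H(X_1)+b$. This point lies in $\mc{R}$. It also lies in $q\kappa\mc{C}$, by time sharing over $t$ and because $\mc{C}$ is closed. Hence $\kappa_S\leq q\kappa$, and part (1) follows. \hfill$\blacksquare$

\subsection{The Converse}

We start with a necessary condition that holds for every graph.

\begin{lem}\label{lem:conv}
If $\kappa_G\leq\kappa<\infty$, then $(\kappa C_1,\kappa C_2)\in\mc{P}$.
\end{lem}

\emph{Proof:} Since $\mc{P}$ is closed, we may assume that a graph-based sequence achieves $\kappa$. The pair $(W_1,W_2)$ takes at most $|\mc{X}_1\times\mc{X}_2|^n$ values, so Fano's inequality gives
\begin{align}
H(W_2|X_1^n)&\leq I(W_2;Y^m|X_1^n)+o(n)\leq mC_2+o(n),\label{eq:c2}\\
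H(W_1,W_2)&\leq I(W_1,W_2;Y^m)+o(n)\leq mC_{12}+o(n).\label{eq:c12}
\end{align}
Since $\tau_1\ra0$ and $W_2$ determines $U_2^m$, we also have
\[
H(X_1^n|W_2)\leq I(X_1^n;Y^m|W_2)+o(n)\leq mC_1+o(n).
\]
Extend the reconstruction map arbitrarily to non-edges. Applying it to $(W_1,W_2)$ instead of $(\hat W_1,\hat W_2)$ changes the distortion by $o(1)$. Now use Lemma~\ref{lem:single} with $T=W_2$. \hfill$\blacksquare$

In the example, the first input selects one of $q$ channels for the second input. These channels have nearly the same capacity, but they range from rare, more reliable observations to frequent, less reliable ones. For each value of $X_1$, the distortion measure rewards only one of these kinds. Terminal 2 does not know $X_1$, so its message must supply all $q$ kinds. Related effects appear in coding with distortion side information \cite{mwz} and in the study of channels upgraded with respect to a whole family \cite{lhu}.

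Fix $q$ and let $0<\e\leq1/(2q)$. Constants in $O(\e)$ depend only on $q$. For $1\leq j\leq q$, put
\[
\mu_j=j\e,\qquad\beta_j=\e^{j+1},\qquad c=\beta_q^2,\qquad w_j=c/\beta_j^2\leq1 .
\]

\noindent\textbf{Channel:}
Let $\mc{U}_1=\{1,\ldots,q\}$, $\mc{U}_2=\{\pm1\}$ and $Y=(u_1,Z)$. When $u_1=j$, we have $Z=0$ with probability $1-w_j$, and $Z=\pm u_2$ with probability $w_j(1\pm\beta_j)/2$. Then
\begin{equation}\label{eq:cap}
C_2=\max_jw_j\phi(\beta_j)=(1+O(\e))\,c/2 .
\end{equation}

\noindent\textbf{Source:}
Let $X_1$ be uniform on $\{1,\ldots,q\}$, and let $X_2\in\{\pm1\}$ satisfy $\E[X_2|X_1=j]=\mu_j$. A reconstruction is a vector $(s_1,\ldots,s_q)\in\{0,\pm1\}^q$. Its distortion is $d_0-\sum_ir_i(x_2,s_i)$, where
\[
r_i(x,s)=2\beta_is(x-\mu_i)-\beta_i^2s^2
\]
and the constant $d_0$ makes the distortion nonnegative.

The reward $r_i$ is affine in $x$. If $X_2$ has conditional mean $\theta$, the conditional reward is therefore $r_i(\theta,s)$. It is maximized by $s=\mathrm{sgn}(\theta-\mu_i)$ when $|\theta-\mu_i|\geq\beta_i/2$, and by $s=0$ otherwise. So a receiver that knows only $X_1=j$ does best with the defaults $\sigma_{ij}=\mathrm{sgn}(j-i)$, where $\sigma_{jj}=0$. Let $D_0$ be the distortion of these defaults, and set
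\[
D=D_0-c(1-2q^2\e^2).
\]

\noindent\textbf{Joint Coding:}
Send $U_1=X_1$ and $U_2=X_2$. On receiving $(j,Z)$, output $s_j=Z$ and $s_i=\sigma_{ij}$ for $i\neq j$. Given $X_1=j$, the gain over the defaults is
\[
2w_j\beta_j^2(1-\mu_j^2)-w_j\beta_j^2=c(1-2\mu_j^2)\geq D_0-D .
\]
Hence $\kappa_J\leq1$.

\noindent\textbf{Graph-Based Coding:}
Let $(V,\hat X_2)$ be admissible. Write $p(v|x_2)=\bar p(v)(1+\xi_vx_2)$, where $\bar p$ is a probability distribution and $|\xi_v|\leq1$. Put $\Xi=\sum_v\bar p(v)\xi_v^2$. With $\theta_{jv}=\E[X_2|X_1=j,V=v]$, we have
\begin{equation}\label{eq:post}
p(v|X_1=j)=\bar p(v)(1+\mu_j\xi_v),\qquad
\theta_{jv}-\mu_j=\frac{(1-\mu_j^2)\xi_v}{1+\mu_j\xi_v}.
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:rate}
I(V;X_2|X_1)\geq\tfrac12\E(\theta_{X_1V}-\mu_{X_1})^2\geq(1-O(\e))\,\Xi/2 .
\end{equation}

Next we bound the gain over the defaults. Let $\gamma=1+q\e$. Fix $v$ and put $z=\gamma|\xi_v|$. By (\ref{eq:post}), $|\theta_{jv}-\mu_j|\leq z$ for every $j$. Given $X_1=j$ and $V=v$, the gain in coordinate $j$ is at most $(2\beta_jz-\beta_j^2)^+$.

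Consider a coordinate $i\neq j$. If $z\leq\e/2$, then $\sigma_{ij}(\theta_{jv}-\mu_i)\geq\e/2\geq\beta_i/2$, so the default remains optimal. If $z>\e/2$, we use the optimality of the default at $\mu_j$: for every $s$,
\[
r_i(\theta_{jv},s)-r_i(\theta_{jv},\sigma_{ij})\leq2\beta_i(s-\sigma_{ij})(\theta_{jv}-\mu_j)\leq4\e^2z\leq8\e z^2 .
\]

The main terms satisfy
\begin{equation}\label{eq:scales}
\sum_{j=1}^q(2\beta_jz-\beta_j^2)^+\leq(1+8\e)z^2 .
\end{equation}
Indeed, suppose that the first positive term has index $k$. That term is at most $z^2$, and $\beta_k<2z$. The later terms add up to at most $2z\beta_k\e/(1-\e)\leq8\e z^2$.

Now average over $j$ and $v$, using $p(v|X_1=j)\leq\gamma\bar p(v)$ and (\ref{eq:scales}). We obtain
\[
c(1-2q^2\e^2)\leq\gamma^3\Big(\frac{1+8\e}{q}+8q\e\Big)\Xi=(1+O(\e))\frac{\Xi}{q}.
\]
With (\ref{eq:rate}), this shows that $I(V;X_2|X_1)\geq(1-O(\e))\,qc/2$ for every admissible pair. Lemma~\ref{lem:conv} and (\ref{eq:cap}) give $\kappa_G\geq(1-O(\e))\,q$. Taking $\e$ small proves part (2). \hfill$\blacksquare$

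\section{Functional Duality and Optimality over Every MAC}\label{sec:dual}

We now fix the source and let the MAC vary, with input alphabets of any finite size. The functional duality in \cite[Theorem 2]{choi} rests on three Markov chains. One is $X_1\ra X_2\ra V$, which is part of admissibility. The other two are
\begin{equation}\label{eq:chains}
X_2\ra V\ra(X_1,\hat X_2),\qquad V\ra(X_1,\hat X_2)\ra X_2 .
\end{equation}
There they are imposed on a minimizer of the sum rate, in order to construct a semi-deterministic broadcast channel with input $(X_1,\hat X_2)$. The next theorem gives them an operational meaning for the MAC.

\begin{thm}\label{thm:dual}
For a source with $D>D_{\min}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa_G=\kappa_J$ for every MAC.
\item[(ii)] $(H(X_1|X_2),R_c(D))\in\mc{P}$.
\item[(iii)] Some admissible pair satisfies (\ref{eq:chains}) and $I(X_2;\hat X_2|X_1)=R_c(D)$.
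\end{enumerate}
For $D=D_{\min}$, conditions (ii) and (iii) are equivalent and imply (i).
\end{thm}

\emph{Proof:} Every admissible pair satisfies
\begin{align*}
H(X_1|V)&=H(X_1|X_2)+I(X_2;X_1,\hat X_2|V),\\
I(V;X_2|X_1)&=I(X_2;\hat X_2|X_1)+I(V;X_2|X_1,\hat X_2).
\end{align*}
Since $I(X_2;\hat X_2|X_1)\geq R_c(D)$, conditions (ii) and (iii) are equivalent.

\noindent\textbf{(i) implies (ii):}
We build a MAC that itself performs conditional rate-distortion coding. Fix $\delta>0$, and choose $D'\in(D_{\min},D)$ with $R_c(D')\leq R_c(D)+\delta$. For all large $\ell$ there is a reconstruction map $\psi(x_1^\ell,x_2^\ell)$ with expected distortion at most $(D+D')/2$ that takes at most $e^{\ell(R_c(D)+2\delta)}$ values for each fixed $x_1^\ell$. Let $\mc{A}$ be the set of pairs of positive probability with
\[
p(x_1^\ell|x_2^\ell)\geq e^{-\ell(H(X_1|X_2)+\delta)} .
\]
Its probability tends to one as $\ell\ra\infty$.

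The inputs of the MAC are $u_1=(x_1^\ell,k)$, with $1\leq k\leq\lceil e^{\delta\ell}\rceil$, and $u_2=x_2^\ell$. The output is $(k,Y')$, where $Y'=(x_1^\ell,\psi(x_1^\ell,x_2^\ell))$ on $\mc{A}$ and $Y'$ is an erasure otherwise. Counting the possible outputs when one input is fixed gives, for large $\ell$,
\[
C_1\leq\ell(H(X_1|X_2)+3\delta),\qquad C_2\leq\ell(R_c(D)+3\delta).
\]

Feed $\ell$ source samples into each channel use. For large $\ell$, the output $Y'$ gives distortion at most $D$, and
\[
H(X_1^\ell|Y')\leq\Pr(\mc{A}^c)\,\ell\ln|\mc{X}_1|<\delta\ell .
\]
So a Slepian--Wolf code carried by the symbols $k$ completes the recovery of $X_1$. Hence $\kappa_J\leq1/\ell$. By (i) and Lemma~\ref{lem:conv}, $(H(X_1|X_2)+3\delta,R_c(D)+3\delta)\in\mc{P}$. Letting $\delta\ra0$ gives (ii).

\noindent\textbf{(iii) implies (i):}
We may assume that $\kappa_J<\infty$. If $C_1=0$, the channel ignores $u_1$, and Theorem~\ref{thm:q} applies with $q=1$. If $C_2=0$, the channel ignores $u_2$, so $X_2^n\ra X_1^n\ra Y^m$. Then a function of $X_1$ alone achieves distortion $D$, and $H(X_1)\leq\kappa_JC_1$, so $\kappa_S=\kappa_J$. Now let $C_1,C_2>0$.

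We first use the classical double Markov argument \cite{ck}. Let $K$ be the conditional law of $X_1$ given $X_2$, viewed as a random variable. The chains $X_1\ra X_2\ra V$ and $X_2\ra V\ra X_1$ give
\[
K=p(\cdot|X_2)=p(\cdot|X_2,V)=p(\cdot|V)
\]
almost surely. Thus $K$ is a function of $X_2$, it is also a function of $V$, and $X_1\ra K\ra(X_2,V)$. With $r=I(V;X_2|K)$, it follows that
\begin{equation}\label{eq:K}
R_c(D)=I(V;X_2|X_1)=H(K|X_1)+r .
\end{equation}

Fix $\delta>0$. For the source coding module, apply conditional rate-distortion coding to $X_2$, with side information $K$, reconstruction $V$, and distortion measure
\[
d'(x_2,v)=\sum_{x_1}p(x_1|x_2)\,d(x_2,\hat x_2(x_1,v)).
\]
For block length $N$, this gives an index $M$ of rate $r+\delta$ such that $(K^N,M)$ determines a sequence $V^N$ with $d'$-distortion at most $D+o(1)$. Since $V^N$ is a function of $X_2^N$, the reconstructions $\hat x_2(X_{1k},V_k)$ have the same expected distortion under $d$. We take
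\[
W_1=X_1^N,\qquad W_2=(K^N,M).
\]

For the channel coding module, let $\kappa>\kappa_J$ and take a sequence of $(n,m)$ joint codes that achieves $\kappa$. Consider the super-source $S_1=X_1^n$, $S_2=(K^n,M')$, where $M'$ is independent of $(X_1^n,K^n)$ and uniform on $\lceil e^{n(r+\delta)}\rceil$ values. By (\ref{eq:K}), up to terms $o(n)$,
\[
H(S_1|S_2)=nH(X_1|K),\quad H(S_2|S_1)=n(R_c(D)+\delta),\quad H(S_1,S_2)=n(H(X_1)+R_c(D)+\delta).
\]
Draw $\tilde X_2^n$ from $p(x_2^n|K^n)$ using fresh randomness, and let $U_1^m=e_1(X_1^n)$ and $U_2^m=e_2(\tilde X_2^n)$. The pair $(X_1^n,\tilde X_2^n)$ has the law of the source, and $U_2^m$ is independent of $X_1^n$ given $K^n$. Fano's inequality and the converse of conditional rate-distortion coding then give
\begin{align*}
I(U_1^m;Y^m|U_2^m,S_2)&=I(X_1^n;Y^m|U_2^m,K^n)\geq nH(X_1|K)-o(n),\\
I(U_2^m;Y^m|U_1^m,S_1)&=I(\tilde X_2^n;Y^m|X_1^n)\geq nR_c(D)-o(n),\\
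I(U_1^m,U_2^m;Y^m)&=I(X_1^n,\tilde X_2^n;Y^m)\geq n(H(X_1)+R_c(D))-o(n).
\end{align*}
For $i=1,2$, append $\lceil2n\delta/C_i\rceil$ channel uses in which terminal $i$ sends independent symbols attaining $C_i$ and the other input is fixed. This adds at least $2n\delta$ to each of the three mutual informations. For a fixed large $n$, the conditions (\ref{eq:ces}) therefore hold for the super-source and the enlarged block of channel uses.

Let $N=Ln$ with $L\ra\infty$, and regard $M$ as a string of $L$ values of $M'$. After a uniformly random shift, this string is uniform and independent of $(X_1^N,K^N)$. So the Cover--El Gamal--Salehi code delivers $(W_1,W_2)$ with vanishing error on average over the shift, and hence for some fixed shift. Taking the pairs that the decoder can output as edges, we obtain a graph-based sequence. Thus $\kappa_G\leq\kappa+2\delta/C_1+2\delta/C_2$. Letting $\delta\ra0$ and $\kappa\ra\kappa_J$ proves (i). \hfill$\blacksquare$

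\begin{rem}
For Hamming distortion and $D=0$, the choice $V=\hat X_2=X_2$ satisfies (iii). As expected, the framework with arbitrary graphs loses nothing when both sources are lossless.
\end{rem}

\begin{rem}
The criterion is restrictive. Suppose that $H(X_2|X_1)>0$ and that the laws $p(\cdot|x_2)$ are distinct. Then $K$ determines $X_2$, and (\ref{eq:K}) would force $R_c(D)=H(X_2|X_1)$. But $R_c(D_{\min})\leq H(X_2|X_1)$, and $R_c$ is strictly decreasing until it reaches zero. So for every distortion measure and every $D>D_{\min}$, some MAC has $\kappa_G>\kappa_J$.
\end{rem}

\section{Two Distortion Criteria}\label{sec:two}

Now replace the condition $\tau_1\ra0$ in Definition~\ref{dfn:joint} by a constraint $D_1$ on a distortion measure $d_1(x_1,\hat x_1)$. The input alphabets then no longer limit the loss.

\begin{thm}\label{thm:two}
For every $\Lambda\geq1$ there are a MAC with two binary inputs and a pair of finite-alphabet sources, with distortion measures $d_i(x_i,\hat x_i)$ and levels $D_i$, such that $0<\kappa_J<\infty$ and $\kappa_G\geq\Lambda\kappa_J$.
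\end{thm}

\emph{Proof:} The example combines computation of a parity by the channel \cite{ng} with the index problem of one-way communication \cite{knr}. Let $s$ be a large integer and $\beta=s^{-1/2}$. The source alphabets grow with $s$.

\noindent\textbf{Channel:}
The inputs are $u_1,u_2\in\{\pm1\}$, and the output has two conditionally independent components. The first equals $u_1$ with probability $3(\log_2s)/s$ and is erased otherwise. The second equals $\pm u_1u_2$ with probability $(1\pm\beta)/2$. Then
\[
C_2\leq1/s,\qquad C_{12}\leq(3\ln s+1)/s\leq4(\ln s)/s .
\]

\noindent\textbf{Sources:}
For $1\leq a,k\leq s$, let $A,L_a\in\{1,\ldots,s\}$ and $B_{ak},F_k\in\{\pm1\}$ be independent and uniform. We call $(L_a,B_{a1},\ldots,B_{as})$ row $a$. Put $F'_k=F_kB_{Ak}$ and $\Theta=(A,L_A)$. Terminal 1 observes $X_1=(\Theta,F'_1,\ldots,F'_s)$. Terminal 2 observes $X_2$, which consists of all the rows and $F_1,\ldots,F_s$.

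Let $d_1$ be the Hamming distortion on $\Theta$, with $D_1=0$. A reconstruction of $X_2$ is a tuple $(a,l,b_1,\ldots,b_s)$ with $a,l\in\{1,\ldots,s\}$ and $b_k\in\{\pm1\}$. Its distortion is $1-r$, where
\[
r=\mathbf{1}\{l=L_a\}\,\frac1s\sum_{k=1}^sb_kB_{ak}.
\]
Set $D_2=1-\beta$.

\noindent\textbf{Joint Coding:}
With $s$ uses per sample, the erasure component carries $3\ln s$ nats, which suffices to deliver $\Theta$. In $s$ further uses the terminals send $F'_k$ and $F_k$. The receiver takes $(a,l)=\Theta$ and lets $b_k$ be the second output component. Then $\E[b_kB_{Ak}]=\beta$, so $\kappa_J\leq2s$. Also $\kappa_J>0$, since $\Theta$ must be recovered.

\noindent\textbf{Graph-Based Coding:}
Suppose that $\kappa_G<2s\Lambda$. The bounds (\ref{eq:c2}) and (\ref{eq:c12}) did not use the lossless recovery of $X_1$. For large $n$ they give
\[
H(W_2|X_1^n)\leq3\Lambda n,\qquad H(W_1,W_2)\leq Rn,\qquad R=9\Lambda\ln s .
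\]
As in Lemma~\ref{lem:conv}, we may take the reconstruction to be a function of $(W_1,W_2)$. We split the expected reward per sample into $\bar r_{\neq}+\bar r_{=}$, according to whether the chosen row differs from $A$ or equals it.

For sample $i$, let $O_i$ be the collection of rows other than row $A_i$. Given $X_1^n$, the $O_i$ are independent and uniform, so
\[
\sum_iI(O_i;W_2|X_1^n)\leq H(W_2|X_1^n)\leq3\Lambda n .
\]
Condition on $(X_1^n,W_2)$, which fixes the reconstruction of sample $i$. Let $\lambda=\sqrt{2s\ln s}$. Under the uniform law of $O_i$,
\[
\E\exp(\lambda r\mathbf{1}\{a\neq A_i\})\leq1+s^{-1}\cosh^s(\lambda/s)\leq1+s^{-1}e^{\lambda^2/(2s)}=2 .
\]
Apply (\ref{eq:dv}) to the posterior and the uniform law of $O_i$, and average. This gives
\begin{equation}\label{eq:wrong}
\bar r_{\neq}\leq\frac{3\Lambda+1}{\sqrt{2s\ln s}} .
\end{equation}

To bound $\bar r_=$, list the $ns$ pairs $(F_k,F'_k)$ of all the samples as $(F_t,F'_t)$, $1\leq t\leq ns$. Write $\mathbf{F},\mathbf{F}'$ for the two sequences. They are independent and uniform, and jointly independent of $\Theta^n$. Let $\mc{H}_t$ consist of $W_1$, $W_2$, $\Theta^n$ and the pairs before $t$. Since $B_{Ak}=F_kF'_k$, and since $(W_1,W_2,\Theta^n)$ determines $b_k\mathbf{1}\{a=A,\,l=L_A\}$ for each sample,
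\[
\bar r_=\leq\frac1{ns}\sum_t\E\big|\E[F_tF'_t|\mc{H}_t]\big| .
\]
For any law $P$ of two signs, Pinsker's inequality gives
\begin{align}
|\E FF'|&\leq\frac{(\E F)^2+(\E F')^2}{2}+|\mathrm{Cov}(F,F')|\notag\\
&\leq\KL(P\|\mathrm{unif})+\sqrt{2I(F;F')}.\label{eq:signs}
\end{align}
We apply this conditionally on $\mc{H}_t$. By the chain rule, the expected relative entropies add up to $I(\mathbf{F},\mathbf{F}';W_1,W_2|\Theta^n)\leq Rn$. For the other terms, let $\mathbf{B}$ be the collection of the $n$ rows selected by $A^n$. Then
\begin{align*}
\sum_tI(F_t;F'_t|\mc{H}_t)&\overset{(a)}{\leq}I(\mathbf{F};\mathbf{F}'|W_1,W_2,\Theta^n)
\leq I(\mathbf{F},W_2;\mathbf{F}',W_1|\Theta^n)\\
&\overset{(b)}{=}I(W_2;\mathbf{F}'|\mathbf{F},\Theta^n)
\overset{(c)}{\leq}I(W_2;\mathbf{B}|\mathbf{F},A^n)
\overset{(d)}{\leq}\frac{H(W_2)}{s}\leq\frac{Rn}{s}.
\end{align*}
Here (a) follows from the chain rule and removing conditioning. Step (b) holds because $(\Theta^n,\mathbf{F}')$ determines $W_1$ and $I(\mathbf{F};\mathbf{F}'|\Theta^n)=0$. Step (c) holds because $(\mathbf{B},\mathbf{F},A^n)$ determines $(\mathbf{F}',\Theta^n)$. For (d), note that $A^n$ is uniform and independent of $(X_2^n,W_2)$. Adding $0,1,\ldots,s-1$ modulo $s$ to all entries of a fixed $a^n$ selects $s$ disjoint collections of rows. These are independent given $\mathbf{F}$, so their conditional mutual informations with $W_2$ add up to at most $H(W_2)$. Averaging over $a^n$ gives (d).

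By (\ref{eq:signs}) and concavity of the square root, $\bar r_=\leq(R+\sqrt{2R})/s$. With (\ref{eq:wrong}), the distortion constraint now requires
\[
\frac1{\sqrt s}\leq\frac{3\Lambda+1}{\sqrt{2s\ln s}}+\frac{9\Lambda\ln s+\sqrt{18\Lambda\ln s}}{s},
\]
which fails for large $s$. Hence $\kappa_G\geq2s\Lambda\geq\Lambda\kappa_J$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

We have compared graph-based separation with joint coding for finite-alphabet sources over discrete memoryless MACs without input costs. With one distortion criterion, the worst-case bandwidth loss is exactly the input alphabet size of the lossless terminal, and independent messages already meet this bound. For arbitrary graphs and $D>D_{\min}$, the loss vanishes on every MAC exactly when the conditional rate-distortion function is attained under the Markov conditions of functional duality. With two distortion criteria, the loss is unbounded even for binary inputs.

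Our examples use specially designed distortion measures, and the worst-case loss under Hamming distortion remains open. We also do not know whether the criterion of Theorem~\ref{thm:dual} is necessary at $D=D_{\min}$.

\appendix[Proof of Lemma \ref{lem:single}]

By the support lemma \cite{ek}, we can take $|\mc{V}|\leq|\mc{X}_2|+2$ while preserving $p(x_2)$, $H(X_1|V)$, $H(X_2|X_1,V)$ and the least distortion attainable from $(X_1,V)$. Compactness then shows that the set of triples $(a,b,D)$ with $(a,b)\in\mc{P}$ at level $D$ is closed.

Let $V_k$ consist of $T$ and all $X_{1j}$ with $j\neq k$. Since the source is memoryless and $X_1^n\ra X_2^n\ra T$, we have $X_{1k}\ra X_{2k}\ra V_k$. Also, $\hat X_{2k}$ is a function of $(X_{1k},V_k)$, and
\begin{align*}
H(X_1^n|T)&\geq\sum_kH(X_{1k}|V_k),\\
I(T;X_2^n|X_1^n)&\geq\sum_k\big[H(X_{2k}|X_{1k})-H(X_{2k}|T,X_1^n)\big]=\sum_kI(V_k;X_{2k}|X_{1k}).
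\end{align*}
Take $V=(J,V_J)$, where $J$ is uniform on $\{1,\ldots,n\}$ and independent of everything else. Letting $n\ra\infty$ and using closedness proves the lemma. \hfill$\blacksquare$

\end{document}
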